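# A Sharp Convergence Threshold for Off-policy Policy Gradients with Partial Emphatic Weightings

Claude

*Autonomous unpublished manuscript*

## Abstract

The off-policy policy gradient theorem weights states by emphatic weightings. Because these are hard to estimate, the ACE algorithm of Imani, Graves and White applies only a fraction $\lambda_a$ of the emphatic correction. We determine exactly how small this fraction can be in linear-quadratic control, where no states are aliased and the optimal policy is representable. Let $\kappa$ be the condition number of the interest-weighted second moment of the behaviour's states. The expected update with $\lambda_a>0$ converges to the optimum, on every problem and from every stabilizing policy, if and only if
$$\lambda_a\ \ge\ \left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .$$
At and above this threshold, convergence is monotone and exponential. Below it, we construct a problem on which the objective tends to $-\infty$ exponentially from an open set of initial policies. This happens although the critic is exact, every policy visited is stabilizing, and the optimum is the only stationary point. In particular, no fixed $\lambda_a<1$ is safe for all features.

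## 1 Introduction

An off-policy learner improves one policy using states visited by another, so it must decide how much each visited state should count. Semi-gradient methods such as OffPAC (Degris et al., 2012) and off-policy DPG (Silver et al., 2014) use the behaviour's state distribution as it is. Imani et al. (2018) showed that the true gradient of the off-policy objective instead uses the emphatic weightings of Sutton et al. (2016).

Estimates of emphatic weightings can have high variance. Imani et al. therefore gave their algorithm, Actor-Critic with Emphatic weightings (ACE), a parameter $\lambda_a$ that interpolates between the semi-gradient at $0$ and the gradient at $1$. On their three-state example, $\lambda_a=0.5$ already reaches the best representable policy, and they suggest $0.9$ as a default. It is natural to ask how far their theorem can be relaxed in this direction while keeping a guarantee.

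Earlier results leave this open. Tabular policies reach the optimum under very general state weightings (Laroche and Tachet des Combes, 2021; Zhang et al., 2022). For general policies, bounds on the weighting error give approximate stationarity (Wang et al., 2025). The counterexamples of Imani et al. (2018), Liu et al. (2019) and Nota and Thomas (2020) use aliased states. Graves et al. (2023) observe that a policy whose gradient vanishes in every state is stationary under every weighting, and they attribute the need for emphasis to aliasing.

Linear-quadratic control is the basic non-tabular setting without aliasing. There the true gradient converges globally (Fazel et al., 2018; Bu et al., 2019), although it can reach the boundary of stability when the state covariance is singular (Liu, 2026). Robustness to small additive gradient errors is also known (Cui et al., 2023). The error made by partial emphasis need not be small.

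In this work, we find the exact amount of emphasis that this setting requires. Sufficiency follows from the Kantorovich inequality and the gradient domination argument of Fazel et al. The main contribution is the matching counterexample. A single point at which the update lowers the objective does not prevent convergence. We build a problem in which the actor's own learning holds it at such points forever, and we can do so arbitrarily close to the threshold.

## 2 Problem Formulation

We consider states $s\in\mathbb R^n$, vector actions $a$, and transitions
$$s_{t+1}=\bar As_t+\bar Ba_t+\epsilon_t,$$
where the $\epsilon_t$ are independent $\mathcal N(0,\bar W)$ with $\bar W\succ0$. The reward is $-s^\top Qs-a^\top Ra$ with $Q,R\succ0$, and the discount is $\gamma\in(0,1)$. We absorb the discount by writing
$$A=\sqrt\gamma\,\bar A,\qquad B=\sqrt\gamma\,\bar B,\qquad W=\tfrac{\gamma}{1-\gamma}\bar W .$$

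The target policy is $a=Ks$. A matrix is *stable* if its spectral radius is below one, and the gain $K$ is *stabilizing* if $F_K=A+BK$ is stable. We assume such a gain exists. It is classical that some stabilizing gain $K^*$ is then optimal among all policies. Unmarked norms are Euclidean or Frobenius.

The behaviour policy $\mu$ has limiting state density $d_\mu$, and $i\ge0$ is the interest function. We scale $i$ so that $\int d_\mu i=1$, which only changes the learning rate. The objective and the weighted second moment are
$$J_\mu(K)=\int d_\mu(s)i(s)v_K(s)\,ds,\qquad \Sigma=\int d_\mu(s)i(s)\,ss^\top ds .$$
We assume that $\Sigma$ is finite and positive definite, and write $\kappa$ for its condition number. The *cost* is $C=-J_\mu$.

The emphatic weighting $m$ is the discounted occupancy of the target policy started from $d_\mu i$. Its second moment $M_K$ and the value matrix $P_K$ solve
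$$M_K=\Sigma+W+F_KM_KF_K^\top,\qquad P_K=Q+K^\top RK+F_K^\top P_KF_K .$$
Thus $M_K\succeq\Sigma$, and
$$C(K)=\operatorname{tr}\big(P_K(\Sigma+W)\big)=\operatorname{tr}\big((Q+K^\top RK)M_K\big).$$
The exact critic satisfies $\partial_aq_K(s,a)|_{a=Ks}=-2E_Ks$, where $E_K=RK+B^\top P_KF_K$. Subtracting the equations for $P$ at two stabilizing gains gives the standard identity (Fazel et al., 2018)
$$C(K+Y)-C(K)=\operatorname{tr}\Big(M_{K+Y}\big[2Y^\top E_K+Y^\top(R+B^\top P_KB)Y\big]\Big).\tag{1}$$
In particular $\nabla C=2E_KM_K$, which is the deterministic off-policy policy gradient theorem in this setting.

Write $\lambda=\lambda_a\in(0,1]$. ACE replaces $m$ by $m_\lambda=(1-\lambda)d_\mu i+\lambda m$. We study its expected update in the limit of small step sizes:
$$\dot K=-2E_K\big[(1-\lambda)\Sigma+\lambda M_K\big]=-2(1-\lambda)E_K\Sigma-\lambda\nabla C(K).\tag{2}$$
The stationary points are the zeros of $E_K$. By (1), the only one is $K^*$, for every $\lambda$.

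## 3 Global Convergence using Partial Emphatic Weightings

In this section, we show that the update converges whenever $\lambda$ is at least
$$\lambda_*=\lambda_*(\kappa)=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .$$
The threshold comes from a matrix inequality.

**Lemma 1.**

(a) *Let $M\succeq\Sigma$ and $\lambda\ge\lambda_*$. For every unit vector $x$, the number*
$$\Gamma=(Mx)^\top\big[(1-\lambda)\Sigma+\lambda M\big]x$$
*is strictly positive and is at least $(1-\lambda_*/\lambda)\,\sigma_{\min}(\Sigma)^2$.*

(b) *If $\lambda<\lambda_*$ and $\Sigma=\operatorname{diag}(\kappa,1)$, then $\Gamma<0$ for some $M\succ\Sigma$ and some unit vector $x$.*

*Proof.* Put $u=\Sigma x$ and $v=(M-\Sigma)x$. Expanding both sides shows that
$$4\lambda\Gamma=\|2\lambda v+(1+\lambda)u\|^2-(1-\lambda)^2\|u\|^2.\tag{3}$$
Let $\sigma=\sigma_{\min}(\Sigma)$. Since $(\Sigma-\sigma I)(\kappa\sigma I-\Sigma)\succeq0$, we have $\|u\|^2+\kappa\sigma^2\le(1+\kappa)\sigma\,x^\top u$. The AM–GM inequality then gives Kantorovich's bound
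$$\|u\|\le\frac{1+\kappa}{2\sqrt\kappa}\,x^\top u=\frac{1+\lambda_*}{1-\lambda_*}\,x^\top u.\tag{4}$$

For (a), project the first vector in (3) onto $x$, and use $x^\top v\ge0$ and (4):
$$\Gamma\ge\frac{(x^\top u)^2}{4\lambda}\left[(1+\lambda)^2-(1-\lambda)^2\frac{(1+\lambda_*)^2}{(1-\lambda_*)^2}\right]=(x^\top u)^2\,\frac{(\lambda-\lambda_*)(1-\lambda\lambda_*)}{\lambda(1-\lambda_*)^2}.\tag{5}$$
The lower bound follows because $x^\top u\ge\sigma$ and $1-\lambda\lambda_*\ge(1-\lambda_*)^2$. If $x^\top v>0$, the inequality in (5) is strict. If $x^\top v=0$, then $v=0$ because $M-\Sigma\succeq0$, and so $\Gamma=\|u\|^2$. In both cases $\Gamma>0$.

For (b), take $x=(1,\sqrt\kappa)^\top/\sqrt{1+\kappa}$, which gives equality in (4). Let
$$v_0=-\frac{1+\lambda}{2\lambda}\big(u-(x^\top u)x\big).$$
With $v=v_0$, formula (3) gives the right side of (5), which is negative. Now set
$$M=\Sigma+\varepsilon^{-1}(v_0+\varepsilon x)(v_0+\varepsilon x)^\top+\varepsilon I .$$
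Then $M\succ\Sigma$ and $v=v_0+2\varepsilon x$, so $\Gamma<0$ for small $\varepsilon>0$. ∎

**Theorem 1 (Convergence).** *Let $\lambda\in(0,1]$ with $\lambda\ge\lambda_*(\kappa)$. From every stabilizing gain, the solution of (2) exists for all $t\ge0$ and converges exponentially to $K^*$. Its cost is nonincreasing, and*
$$C(K(t))-C(K^*)\le e^{-rt}\big(C(K(0))-C(K^*)\big)$$
*for some $r>0$. If $\lambda>\lambda_*$, one can take*
$$r=4\Big(1-\frac{\lambda_*}{\lambda}\Big)\frac{\sigma_{\min}(\Sigma)^2\,\sigma_{\min}(R)}{\|M_{K^*}\|_2}.$$

*Proof.* The set of stabilizing gains with cost at most $C(K(0))$ is compact. Indeed, $P_K$ is bounded there because $\Sigma\succ0$, and $K$ is bounded because $P_K\succeq K^\top RK$. Any limit of pairs $(K,P_K)$ solves the Lyapunov equation with $Q\succ0$, so the limiting gain is stabilizing.

Applying Lemma 1(a) to each row of $E_K$ gives
$$\dot C=-4\big\langle E_KM_K,\ E_K[(1-\lambda)\Sigma+\lambda M_K]\big\rangle\le-4\Gamma_0\|E_K\|^2,$$
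where $\Gamma_0>0$ is the minimum of $\Gamma$ over unit vectors and gains in this compact set. The solution therefore stays in the set and exists for all time.

Identity (1) also gives
$$\sigma_{\min}(\Sigma)\sigma_{\min}(R)\|K-K^*\|^2\ \le\ C(K)-C(K^*)\ \le\ \frac{\|M_{K^*}\|_2}{\sigma_{\min}(R)}\|E_K\|^2 .$$
For the left inequality, apply (1) at $K^*$, where $E_{K^*}=0$. For the right one, take $Y=K^*-K$ and complete the square. Grönwall's inequality and the bound on $\Gamma_0$ from Lemma 1(a) finish the proof. ∎

The update is $O(\|E_K\|)$ on the compact set, and $C$ has bounded Hessian near that set. Hence the discrete iteration also converges geometrically for every sufficiently small constant step size.

## 4 Divergence below the Threshold

We now show that the threshold cannot be lowered, even if one asks only for convergence from almost every stabilizing gain.

**Theorem 2 (Divergence).** *Let $\kappa>1$ and $0<\lambda<\lambda_*(\kappa)$. There is a problem with one scalar action, a bounded interest function and $\Sigma=\operatorname{diag}(\kappa,1,\dots,1)$ that has the following property. For some $\nu_0>0$ and every $K(0)$ in a nonempty open set of stabilizing gains, the solution of (2) exists for all $t\ge0$ and*
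$$\liminf_{t\to\infty}e^{-\nu_0t}\|K(t)\|>0 .$$
*In particular $J_\mu(K(t))\to-\infty$ exponentially. The spectral radius of $F_{K(t)}$ stays bounded away from one.*

The state will have three parts. A two-dimensional signal $z$ determines a reference action. A vector $p$ is a filtered record of the actions taken, and a vector $c$ is the same record of the reference actions. As in model-following control, the actor can play the reference action plus feedback on $p-c$. This feedback has almost no effect on the cost, but it changes the slope of the critic.

The gains on $c$ and $p$ will learn quickly, essentially by true gradient descent. They adjust the critic's slope until the gain on $z$ moves along a ray. Below the threshold, it moves outward.

We need a filter whose control cost is locally convex at a gain with a very large first coefficient.

**Lemma 2.** *For every $T>0$ there are a dimension $N$, a stable $N\times N$ matrix $H$, a column $b$ with $(H,b)$ controllable, and a row $k$ such that $H+bk$ is stable, $|kb|\ge T$, and*
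$$L(y)=\sum_{t\ge0}\|y(H+by)^t\|^2$$
*has a positive definite Hessian at $y=k$.*

The proof is in Appendix A. The rest of this section proves Theorem 2. We first use $Q=0$ and $R=1$, for which (1) and (2) remain valid, and restore $Q\succ0$ in Section 4.4.

### 4.1 The Counterexample

Let $\Sigma_0=\operatorname{diag}(\kappa,1)$, and take $M_0\succ\Sigma_0$ and $x$ from Lemma 1(b). Choose rows $g_1,g_2$ with
$$g_2\propto x^\top,\qquad g_1M_0g_1^\top=g_2M_0g_2^\top=1,\qquad g_1M_0g_2^\top=0 .$$
Put $X=(1-\lambda)\Sigma_0+\lambda M_0$, and define numbers $\alpha_{jl}$ by $g_jX=\alpha_{j1}g_1+\alpha_{j2}g_2$. Then
$$\alpha_{22}=g_2XM_0g_2^\top<0,\qquad \alpha_{11}\alpha_{22}-\alpha_{12}\alpha_{21}=\det X>0.\tag{6}$$
Also $\alpha_{12}\neq0$, since otherwise $\alpha_{22}$ would be an eigenvalue of $X\succ0$. Let $\theta_0=-\alpha_{12}/\alpha_{22}\ne0$.

Take $H,b,k$ from Lemma 2, and set
$$\beta=\frac{\theta_0}{kb},\qquad D=\beta M_0g_1^\top g_2,\qquad V_0=M_0-DM_0D^\top .$$
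Note that $g_1D=\beta g_2$ and $g_2D=0$. We choose $|kb|$ so large that $V_0\succ\Sigma_0$. Let $\ell=\frac12\nabla L(k)$, written as a column.

The actor observes the state $s=(z,\,c/\sqrt\delta,\,p)\in\mathbb R^2\times\mathbb R^N\times\mathbb R^N$. We specify the problem in the unscaled coordinates $(z,c,p)$:
$$A=\begin{pmatrix}D&0&0\\ bg_1&H&0\\0&0&H\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\b\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\Sigma_0&0&0\\0&\delta I&0\\0&0&I\end{pmatrix},$$
$$W=V-\Sigma,\qquad V=\begin{pmatrix}V_0&\tau M_0g_1^\top\ell^\top&0\\ \tau\ell g_1M_0&\tau I&0\\0&0&2I\end{pmatrix}.$$
We will choose $\tau>0$ small, and then $\delta\in(0,\tau/2]$ small. A Schur complement shows that $W\succ0$ for all small $\tau$ and all such $\delta$. In the observed coordinates, the second moment is $\operatorname{diag}(\kappa,1,\dots,1)$, as required.

Write the policy as $a=K_zz+K_cc+yp$, and split $E_K=(E_z,E_c,E_p)$ in the same way. In these coordinates neither $C$ nor $E_K$ depends on $\delta$. The actor's gain on its observed second block is $\sqrt\delta K_c$, so (2) becomes
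$$\begin{aligned}
\dot K_z&=-2(1-\lambda)E_z\Sigma_0-\lambda\nabla_{K_z}C,\\
\dot K_c&=-2(1-\lambda)E_c-(\lambda/\delta)\nabla_{K_c}C,\\
\dot y&=-2(1-\lambda)E_p-\lambda\nabla_yC .
\end{aligned}\tag{7}$$

The matrix $F_K$ is block triangular with diagonal blocks $D$, $H$ and $H+by$. It is stable exactly when $H+by$ is. Expanding $P_K$ as a series gives
$$C=\sum_{t\ge0}KF_K^tV(KF_K^t)^\top,\qquad E_K=K+\sum_{t\ge0}\big(y(H+by)^tb\big)KF_K^{t+1}.\tag{8}$$
For fixed $y$, the $z$ and $c$ blocks of $KF_K^t$ are linear in $(K_z,K_c)$. Its $p$ block is $y(H+by)^t$. Therefore $E_z$ and $E_c$ are linear in $(K_z,K_c)$, while $E_p$ depends only on $y$. Likewise, $C$ is $2L(y)$ plus a quadratic form in $(K_z,K_c)$.

We use this homogeneity through the coordinates
$$K_z=\zeta(g_1+\phi g_2),\qquad K_c=\zeta\chi,\qquad \zeta>0 .$$
Then $C=\zeta^2\Phi(\phi,\chi,y)+2L(y)$ for a smooth function $\Phi$, and (7) takes the form
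$$\dot\zeta=\nu\zeta,\qquad \dot\phi=f,\qquad \dot\chi=-\frac\lambda\delta\nabla_\chi\Phi+f_c,\qquad \dot y=-\lambda\zeta^2\nabla_y\Phi+f_p.\tag{9}$$
Here $\nu,f,f_c,f_p$ are smooth functions of $(\phi,\chi,y,\tau)$, including at $\tau=0$. They do not depend on $\zeta$ or $\delta$.

### 4.2 The Cost near the Reference Policy

Put $\psi=\chi+y$. At $\zeta=1$ and $\phi=\psi=0$, the policy is $a=g_1z+y(p-c)$. Since $C$ is linear in $V$, we can write $\Phi=\Phi_0+\tau\Phi_1$, where $\Phi_0$ and $\Phi_1$ are smooth functions of $(\phi,\psi,y)$ that do not depend on $\tau$.

**Lemma 3.** *Suppose $H+by$ is stable, and let $\theta=\beta\,yb$.*

(a) *$\Phi_0=1+2\theta\phi+\mathcal Q_y(\phi,\psi)$, where $\mathcal Q_y$ is a quadratic form that depends smoothly on $y$, and $\mathcal Q_y(0,\psi)>0$ for $\psi\neq0$.*

(b) *$\Phi_1(0,0,y)=L(y)-2y\ell$.*

(c) *At $\tau=0$ and $\phi=\psi=0$, we have $\nu=-2(\alpha_{11}+\theta\alpha_{21})$ and $f=2|\alpha_{22}|(\theta-\theta_0)$.*

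*Proof.* Take $\zeta=1$. Drive the closed loop $F_K$ with white noise $(w^z_t,w^c_t,0)$, where $(w^z_t,w^c_t)$ has the covariance given by the first two blocks of $V$. By (8), $\Phi$ is the stationary variance of the action $a_t$.

Define $\Delta_t=p_t-c_t$ and $\xi_t=(K_z-g_1)z_t+\psi c_t$. Then
$$a_t=g_1z_t+\xi_t+y\Delta_t,\qquad \Delta_t=(H+by)\Delta_{t-1}+b\xi_{t-1}-w^c_t.\tag{10}$$
The process $z_t=Dz_{t-1}+w_t^z$ has covariance $M_0$, and $\mathbb E[g_1z_tz_{t-j}^\top]=g_1D^jM_0$ for $j\ge0$. Hence $g_1z_t$ is white noise of variance one. Its covariance with $g_2z_{t-j}$ is $\beta$ for $j=1$, and zero for every other $j\ge0$.

(a) Let $\tau=0$, so that $w^c=0$. Then $c_t=\sum_{j\ge0}H^jb\,g_1z_{t-1-j}$, so $g_1z_t$ is uncorrelated with $c_t,c_{t-1},\dots$. By (10),
$$a_t-g_1z_t=\xi_t+\sum_{j\ge0}y(H+by)^jb\;\xi_{t-1-j}.\tag{11}$$
The covariance of (11) with $g_1z_t$ is $\theta\phi$. Let $\mathcal Q_y$ be the variance of (11). This gives the stated formula for $\Phi_0$.

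If $\phi=0$ and $\psi\ne0$, controllability gives a first index $j$ with $\psi H^jb\ne0$. That number is the coefficient of $g_1z_{t-1-j}$ in (11). Since $g_1z_t$ is white, $\mathcal Q_y(0,\psi)>0$.

(b) If $\phi=\psi=0$, then $\xi=0$ and
$$a_t=g_1w^z_t+\beta g_2w^z_{t-1}-\sum_{j\ge0}y(H+by)^jw^c_{t-j}.$$
We have $\mathbb E[(g_1w_t^z)w_t^c]=\tau\ell$ and $\mathbb E[(g_2w_t^z)w_t^c]=0$. The variance is therefore $1+\tau L(y)-2\tau y\ell$.

(c) Without noise and from the initial state $(z,0,0)$, we have $\Delta_t=0$ and $a_t=g_1D^tz$. So (8) gives $E_z=g_1+\theta g_2$.

By (a), the derivative of $C$ as $K_z$ moves in direction $g_2$ is $2\theta$. By (11) with $\xi_t=\varepsilon g_1z_t$, the derivative in direction $g_1$ is $2$. These two values determine $\nabla_{K_z}C=2(g_1+\theta g_2)M_0$. Now (7) gives
$$\nu g_1+fg_2=\dot K_z=-2(g_1+\theta g_2)X .$$
Comparing coefficients, and using $\alpha_{12}=-\theta_0\alpha_{22}$ with $\alpha_{22}<0$, proves the claim. ∎

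### 4.3 A Region the Actor Cannot Leave

We first locate the values at which the fast variables $\omega=(\chi,y)$ settle. Substitute $\phi=\tau\tilde\phi$ and $\psi=\sqrt\tau\,\tilde\psi$. By Lemma 3(a),
$$\frac{\Phi-1}{\tau}=2\beta\tilde\phi\,yb+\mathcal Q_y(\sqrt\tau\,\tilde\phi,\tilde\psi)+\Phi_1(\tau\tilde\phi,\sqrt\tau\,\tilde\psi,y).$$
The right side is smooth in $(\sqrt\tau,\tilde\phi,\tilde\psi,y)$. By Lemma 3(b), at $\tau=0$ it equals
$$2\beta\tilde\phi\,yb+\mathcal Q_y(0,\tilde\psi)+L(y)-2y\ell .$$
For $\tilde\phi=0$, this function of $(\tilde\psi,y)$ has a critical point at $(0,k)$, by the choice of $\ell$. Its Hessian there is block diagonal, and it is positive definite by Lemmas 2 and 3(a). The implicit function theorem gives a smooth family of critical points $(\tilde\psi,y)$ with positive definite Hessian, for all small $(\sqrt\tau,\tilde\phi)$.

At $\tau=0$, this family satisfies $\tilde\psi=0$ and $\nabla L(y)=2\ell-2\beta\tilde\phi\,b$. At $\tilde\phi=0$ we therefore have
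$$\theta=\theta_0,\qquad \frac{d\theta}{d\tilde\phi}=-2\beta^2\,b^\top\big(\nabla^2L(k)\big)^{-1}b<0,\qquad \nu=\frac{2\det X}{|\alpha_{22}|}>0,$$
where the last formula uses Lemma 3(c) and (6). By the formula for $f$ in Lemma 3(c), we can fix a small $\tilde\phi_0>0$ such that, along the family at $\tau=0$,
$$\nu>0\ \text{ for }|\tilde\phi|\le\tilde\phi_0,\qquad f<0\ \text{ at }\tilde\phi=\tilde\phi_0,\qquad f>0\ \text{ at }\tilde\phi=-\tilde\phi_0 .$$
By continuity, these strict inequalities persist for small $\tau>0$. Fix such a $\tau$, small enough also that $W\succ0$ for all $\delta\le\tau/2$, and put $\phi_0=\tau\tilde\phi_0$.

We now have a smooth curve $\bar\omega(\phi)$, $|\phi|\le\phi_0$, of nondegenerate local minimizers of $\Phi(\phi,\cdot)$. By compactness, there are $\varrho,\eta,\nu_0>0$ such that the following hold on the tube
$$\mathcal T=\{(\phi,\omega):|\phi|\le\phi_0,\ \|\omega-\bar\omega(\phi)\|\le\varrho\}.$$

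1. The matrix $H+by$ is stable, and $\nabla^2_\omega\Phi\succeq\eta I$.
2. We have $\nu\ge\nu_0$.
3. We have $f<0$ where $\phi=\phi_0$, and $f>0$ where $\phi=-\phi_0$.

None of these choices involves $\delta$.

Let $G(\phi,\omega)=\Phi(\phi,\omega)-\Phi(\phi,\bar\omega(\phi))$. Strong convexity gives, on $\mathcal T$,
$$G\ge\tfrac\eta2\|\omega-\bar\omega(\phi)\|^2,\qquad \|\nabla_\omega\Phi\|^2\ge2\eta G.\tag{12}$$
Define
$$\Omega=\big\{(\zeta,\phi,\omega):\ \zeta\ge\delta^{-1/2},\ (\phi,\omega)\in\mathcal T,\ G\le\eta\varrho^2/4\big\}.$$
This set has nonempty interior. By (12), it does not meet $\{\|\omega-\bar\omega(\phi)\|=\varrho\}$.

On $\Omega$, both gradient coefficients in (9) are at least $\lambda/\delta$. Therefore
$$\dot G\le-\frac\lambda\delta\|\nabla_\omega\Phi\|^2+\Lambda\le-\frac{2\lambda\eta}{\delta}G+\Lambda,$$
where $\Lambda$ is the maximum over $\mathcal T$ of $|f\,\partial_\phi G+\langle(f_c,f_p),\nabla_\omega\Phi\rangle|$. This constant does not depend on $\delta$ or $\zeta$. Fix $\delta\le\tau/2$ so small that $\dot G<0$ wherever $G=\eta\varrho^2/4$.

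Properties 2 and 3 show that the flow also points strictly inward where $\zeta=\delta^{-1/2}$ or $\phi=\pm\phi_0$. So no solution leaves $\Omega$. Since $\mathcal T$ is compact and $\nu$ is bounded on it, solutions exist for all time, and the spectral radius of $F_K$ stays bounded away from one. Finally,
$$\zeta(t)\ge\zeta(0)e^{\nu_0t}.$$
The rows $g_1,g_2$ are linearly independent, so $\|K_z(t)\|$ is at least a constant multiple of $\zeta(t)$. This gives the claimed growth, and $C\ge K_z\Sigma_0K_z^\top$ grows exponentially too.

### 4.4 Completing the Decision Process

It remains to supply a behaviour policy, an interest function and a positive definite $Q$. We return to the observed coordinates.

The matrix $A$ is stable. Choose $\gamma<1$ so close to one that $\bar A=A/\sqrt\gamma$ is stable, and put $\bar B=B/\sqrt\gamma$ and $\bar W=(1-\gamma)W/\gamma$. Let the behaviour draw independent standard normal actions. Then $d_\mu$ is a nondegenerate Gaussian density. Take the uniform density on the centred ellipsoid with second moment $\Sigma$, and let $i$ be its ratio to $d_\mu$. This interest function is bounded and produces the required $\Sigma$.

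To obtain $Q\succ0$, we use potential-based shaping (Ng et al., 1999). Let $\Pi$ solve $\Pi-A^\top\Pi A=I$, and add to the stage cost
$$\varepsilon\big[s^\top\Pi s-(As+Ba)^\top\Pi(As+Ba)\big].$$
The added terms telescope, so $P_K$ changes by $\varepsilon\Pi$ and the action-value changes by a function of $s$ alone. The update is unchanged, and $C$ changes by a constant.

For small $\varepsilon>0$, the new stage cost is positive definite in $(s,a)$. It can therefore be written as
$$s^\top Q's+(a-K_1s)^\top R'(a-K_1s),\qquad Q',R'\succ0 .$$
Taking $a-K_1s$ as the action gives a problem of the form in Section 2. Its gains are translates of the old ones, with the same closed loops. This completes the proof of Theorem 2. ∎

## 5 Consequences for Actor-Critic with Emphatic Weightings

### 5.1 Choosing the Trade-Off Parameter

By Theorems 1 and 2, a value $\lambda_a\in(0,1)$ guarantees global convergence exactly for condition numbers up to $\big((1+\sqrt{\lambda_a})/(1-\sqrt{\lambda_a})\big)^2$. For the values considered by Imani et al., this gives the following limits.

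| $\lambda_a$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Largest safe $\kappa$ | 9 | ≈ 34 | ≈ 194 | ≈ 1442 |

The partial weighting always satisfies $\lambda m\le m_\lambda\le m$. So a weighting can be within one percent of the emphatic weighting at every state and still cause divergence. The same is true for any smaller positive tolerance.

The condition can be checked from the behaviour's states alone, and it can be enforced by rescaling features. Suppose an estimate satisfies $(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma$ with $0<\varepsilon<1$, and the actor uses the features $\hat\Sigma^{-1/2}s$. Then $\kappa\le(1+\varepsilon)/(1-\varepsilon)$, so $\sqrt{\lambda_*}\le(\kappa-1)/(\kappa+1)\le\varepsilon$. Every $\lambda_a\ge\varepsilon^2$ then converges globally.

### 5.2 Uniform Interest

Theorem 2 uses a nonconstant interest function. The same threshold also marks a sharp change for the standard objective with $i\equiv1$. At or above it, the suboptimality never increases. Below it, the suboptimality can increase by any factor.

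**Proposition 1.** *Let $0<\lambda<\lambda_*(\kappa)$ and $T>1$. There is a controllable problem with $i\equiv1$, a linear-Gaussian behaviour policy and condition number $\kappa$ such that, from a nonempty open set of stabilizing gains,*
$$C(K(t))-C(K^*)>T\big(C(K(0))-C(K^*)\big)$$
*for some $t$. The same holds for the discrete iteration with any sufficiently small step size.*

*Proof.* Start from the example of Section 4 before shaping. Add $n$ action coordinates $a'$, with cost $\|a'\|^2$, by replacing $B$ with $(B,\ \varepsilon I)$. For $\varepsilon>0$ the system is controllable. The optimal cost is zero for every $\varepsilon$.

Take $\gamma$ so close to one that $\bar W\prec\Sigma$. The behaviour draws a standard normal $a$. It then chooses $a'$ so that the next state, before the process noise is added, is an independent $\mathcal N(0,\Sigma-\bar W)$ vector. Thus $d_\mu=\mathcal N(0,\Sigma)$, and $i\equiv1$ gives the required second moment.

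Equation (2) depends smoothly on $\varepsilon$. At $\varepsilon=0$, with the new rows of $K$ equal to zero, it has the divergent solutions of Section 4. One of these multiplies its cost by more than $T$ in finite time. This strict inequality persists under small changes of $\varepsilon$ and of the initial gain, and under Euler discretization with small steps. Shaping as in Section 4.4 makes $Q\succ0$ without changing any suboptimality. ∎

If the added rows are held at their optimal values, the remaining row follows exactly the flow of Section 4. So divergence itself occurs with $i\equiv1$, for a policy class that contains the optimal policy.

### 5.3 Stochastic Policies

Theorems 1 and 2 also hold for Gaussian actors $\mathcal N(Ks,\Xi)$ with a fixed covariance $\Xi$. Their expected update in state $s$ is again $-2E_Kss^\top$. The only changes are that $W$ becomes $(\gamma\bar W+B\Xi B^\top)/(1-\gamma)$ and that $C$ gains a constant. Theorem 1 therefore holds for every $\Xi$. The counterexample holds for all small $\Xi$, after reducing $\bar W$ to keep $W$ fixed.

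## 6 Conclusions and Future Work

We determined how far the emphatic weightings of the off-policy policy gradient theorem can be relaxed towards the behaviour distribution in linear-quadratic control. The fraction $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$ of the correction always suffices, and every smaller positive fraction can send the objective to $-\infty$. Emphasis therefore matters even when nothing is aliased and all the weightings have the same stationary point.

Our results concern expected updates with an exact critic, and do not address sampling error. We have not optimized the state dimension of the counterexample, and the threshold in a fixed dimension may be lower. For uniform interest with every gain learned, and for fixed step sizes, we proved arbitrarily large deterioration but not permanent divergence. Whether convergence fails up to the same threshold in those two cases remains open.

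## A Proof of Lemma 2

### A.1 Choosing the Filter

We first find a real polynomial $h(x)=1+h_1x+\dots+h_Nx^N$, with no zeros in the closed unit disc, such that
$$|h_1|\ge T,\qquad \sum_{j\ge2}j|r_j|\le r_0/8,\qquad\text{where } r_j=\sum_th_th_{t+j}.\tag{13}$$
Here $h_0=1$, and coefficients outside their index range are zero.

We use the Fejér–Riesz theorem in the following form. Every strictly positive, even, real trigonometric polynomial $w$ is a positive multiple of $|h(e^{\mathrm i\vartheta})|^2$, for a real polynomial $h$ with $h(0)=1$ and no zeros in the closed unit disc.

For such a pair, the Fourier coefficients $\hat w_j$ are proportional to $r_j$. Moreover, $\log h(x)=h_1x+\cdots$ is analytic on the closed disc, so
$$h_1=\frac1{2\pi}\int_{-\pi}^{\pi}\log w(\vartheta)\cos\vartheta\,d\vartheta.\tag{14}$$

Let $\Psi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. For $0<\varepsilon<1$, define on $[-\pi,\pi]$
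$$e(\vartheta)=(2-2\cos\vartheta)\Psi(\vartheta/\varepsilon),\qquad w_\circ(\vartheta)=2-2\cos\vartheta-e(\vartheta)\ge0 .$$
The function $e''$ is bounded uniformly in $\varepsilon$, and is supported on an interval of length $2\varepsilon$. Parseval's identity gives $\sum_jj^4|\hat e_j|^2=O(\varepsilon)$. By Cauchy–Schwarz, $\sum_{j\ge2}j|\hat e_j|=O(\sqrt\varepsilon)$.

Fix $\varepsilon$ so that this sum is at most $1/8$ and the mean of $w_\circ$ is at least one. Since $2-2\cos\vartheta$ has no frequencies above one, the Fourier coefficients of $w_\circ$ satisfy the second inequality in (13).

Now add a constant $\varepsilon'>0$ to $w_\circ$, and let $\varepsilon'\to0$ in (14). The integrand stays bounded on $|\vartheta|\ge\varepsilon$ and bounded above on $|\vartheta|\le\varepsilon$. It tends uniformly to $-\infty$ on $|\vartheta|\le\varepsilon/2$, where $w_\circ=0$. We can therefore fix $\varepsilon'$ so that (14) is below $-T-1$.

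The Fourier partial sums of $w_\circ+\varepsilon'$ converge uniformly. A sufficiently long one is strictly positive and makes (14) smaller than $-T$. Adding a positive constant and truncating both preserve the second inequality in (13). The Fejér–Riesz theorem now gives the required $h$.

### A.2 Convexity of the Cost

Let $e_1,\dots,e_N$ be the standard basis. Let $Z$ be the shift with $Ze_j=e_{j+1}$ for $j<N$ and $Ze_N=0$. Put
$$b=e_1,\qquad k=(h_1,\dots,h_N),\qquad H=Z-bk .$$
Then $H+bk=Z$ is stable and $kb=h_1$. The pair $(H,b)$ is controllable because $(Z,b)$ is. Also
$$\det(I-xH)=1+xk(I-xZ)^{-1}b=h(x),$$
so $H$ is stable.

Write $y=k+u$, so that $H+by=Z+bu$. Define the polynomials
$$U(x)=\sum_{j\ge1}u_jx^j,\qquad U_j(x)=\sum_{t\ge0}u_{j+t}x^t,\qquad T_j(x)=\sum_{t\ge0}h_{j+t}x^t .$$
Norms and inner products of power series below are those of their coefficient sequences.

Run $s_{t+1}=Zs_t+b(us_t)$ from $s_0=e_j$. The generating function $O_j$ of $us_t$ satisfies $O_j=U_j+UO_j$. The generating function of $ks_t$ is $T_j+(h-1)O_j$. Adding the two shows that, for small $u$,
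$$L(k+u)=\sum_{j=1}^N\Big\|T_j+\frac{hU_j}{1-U}\Big\|^2 .$$
The second-order term in $u$ is
$$\sum_j\|hU_j\|^2+2\sum_j\langle T_j,\,hUU_j\rangle.\tag{15}$$

For the first sum, note that $u_jh=hU_j-xhU_{j+1}$ and $\|h\|^2=r_0$. Hence $r_0u_j^2\le2\|hU_j\|^2+2\|hU_{j+1}\|^2$. Summing over $j$ gives
$$\sum_j\|hU_j\|^2\ge\frac{r_0}4\|u\|^2 .$$

For the second sum, $\langle T_j,hx^t\rangle=r_{j+t}$ for $t\ge0$. Therefore
$$2\sum_j\langle T_j,hUU_j\rangle=2\sum_j\sum_l\sum_{l'\ge j}r_{l+l'}u_lu_{l'}=\sum_{l,l'}(l+l')\,r_{l+l'}u_lu_{l'} .$$
For each fixed value of $l+l'$, Cauchy–Schwarz bounds $\sum|u_lu_{l'}|$ by $\|u\|^2$. By (13), the last expression is at most $r_0\|u\|^2/8$ in absolute value.

Thus (15) is at least $r_0\|u\|^2/8$, and the Hessian of $L$ at $k$ is positive definite. ∎
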